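\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\PN}{\mathcal{P}_N^{\mathrm{maj}}}
\newcommand{\Pinf}{\mathcal{P}_\infty^{\mathrm{maj}}}

\begin{document}

\title{Incentive Designs with a Major Follower: Pure Approximate Equilibria and Exact Mean-Field Limits for Generic Smooth Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic Stackelberg game of Sanjari, Bose and Ba\c{s}ar, in which a leader incentivizes a major follower who interacts with $N$ minor followers. Their main theorem concerns the limit of a sequence of symmetric incentive equilibria whose existence and convergence are assumed. We prove existence and convergence for compact follower action sets and costs that are bounded on bounded action sets, with no uniqueness or monotonicity condition on the followers' game. For approximate Nash responses, suppose that the observations are atomless, the leader is unconstrained with a coercive cost, and the major follower's cost is strictly convex. Then one pure symmetric profile, with an affine leader strategy of bounded gain, is an approximate incentive equilibrium of the mean-field game and of all sufficiently large finite games. For exact responses, we show by example that the earlier limit theorem fails. We then prove that this failure is exceptional when the costs are smooth, the followers' costs are strongly convex in suitable variables, the minor followers' best responses are interior, and the observations satisfy a compactness condition. For almost every member of a finite-dimensional family of cost perturbations, the leader's optimal cost converges at every rate $N^{-a}$ with $a<1-(p+1)/k$. Here $p$ is the dimension of the major follower's action and the minor followers' cost has $k+2$ bounded derivatives. No exponent above one is possible. If the leader's cost is also strictly convex in her action, then for almost every perturbation exact pure affine incentive equilibria exist for all large $N$, and the whole sequence converges to an exact mean-field incentive equilibrium.
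\end{abstract}

\section{Introduction.}

In an incentive design problem, a leader commits to a rule that ties her action to the actions of her followers. She chooses the rule so that their self-interested responses produce the outcome she prefers. The problem is usually solved indirectly: one first finds the preferred outcome, and then a rule that sustains it \cite{HLO}. For stochastic problems with a convex follower cost, Ba\c{s}ar \cite{Basar} showed that an affine rule suffices under a nondegeneracy condition.

Sanjari, Bose and Ba\c{s}ar \cite{SBB} asked whether this approach survives in large populations. They showed that incentivizing every follower can require unbounded gains. They therefore introduced a game $\PN$ in which the leader incentivizes one major follower, who plays a Nash game with $N$ minor followers. Their main result \cite[Theorem 3]{SBB} has two parts. If a leader-major optimal profile is given that is pure, symmetric and nondegenerate, then an affine strategy sustains it. If, moreover, the resulting equilibria converge pointwise, then the limit is asserted to be an incentive equilibrium of the mean-field game $\Pinf$. They identify both the existence of pure symmetric optimal profiles and convergence within pure strategies as unresolved. Their existence result for $\Pinf$ \cite[Theorem 4]{SBB} gives randomized approximate equilibria, and still assumes symmetric nondegenerate optimal profiles for every $N$. This paper addresses both questions.

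Other work on large Stackelberg games mainly concerns approximate responses or linear-quadratic models. Djete \cite{Djete} proves convergence for a principal with many diffusion-driven agents by compactness, in the tradition of \cite{Lacker}. Bensoussan et al.\ \cite{BHWY} give rates at which a mean-field solution is an approximate equilibrium of the finite game. Corecco et al.\ \cite{CYTSH} approximate an incentive design objective at rate $N^{-1/2}$. Guo, Hu and Zhang \cite{GHZ} study the sensitivity of the leader's value when there are several equilibria, and Xiang and Shi \cite{XS} treat a robust linear-quadratic incentive problem.

Exact responses are harder, because a mean-field equilibrium need not be a limit of exact finite-population equilibria \cite{NST}. The leader optimizes over all responses, so the loss of a single one can change her value. Generic regularity arguments go back to Debreu \cite{Debreu}. The closest ones to ours are those of Carmona and Podczeck \cite{CP20,CP21}, who obtain exact pure equilibria in generic large anonymous games without a leader. Here the mean field is a function of an unobserved state, so the equilibrium equation is infinite-dimensional. Its solutions must also be approximated for all actions of the major follower at once, with errors that can be integrated over her observation. We do this by a global finite-dimensional reduction, to which we apply Yomdin's quantitative Sard theorem \cite{Yomdin,YC}.

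\subsection{Contributions.}

Throughout, the followers' action sets are compact and the costs are bounded on bounded action sets. Results of \cite{SBB} are numbered as in its arXiv version.

\begin{enumerate}[label=\arabic*.]
\item For a positive Nash tolerance and atomless observations, Theorem \ref{thm:approx} removes the existence, symmetry, nondegeneracy and convergence hypotheses of \cite[Theorem 3]{SBB}. With an unconstrained leader and a strictly convex major follower cost, a single pure profile of bounded gain serves for $\Pinf$ and all large $N$. For Lipschitz costs, the leader's value converges at the sharp rate $N^{-1/2}$.

\item Proposition \ref{prop:ex} shows that \cite[Theorem 3(ii)]{SBB} is false at zero tolerance, even for smooth costs. Some further condition is thus needed for exact responses.

\item Theorem \ref{thm:rate} treats exact responses in smooth games with strongly convex minor follower costs, interior best responses and a compactness condition on the observations. For almost every shift of the aggregate in a finite-dimensional family, every mean-field response is approximated by exact finite-population responses. The leader's value converges with an exponent that tends to the optimal value one as the smoothness grows.

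\item For the same class, with a leader cost strictly convex in her action, Theorem \ref{thm:exact} shows that existence, symmetry, nondegeneracy and convergence all hold at zero tolerance for almost every perturbation, and that the limit is an exact mean-field incentive equilibrium. It has finite energy if the leader's action has dimension at least three, and this threshold is sharp.
\end{enumerate}

\section{The Game with a Major Follower and its Mean-Field Counterpart.}\label{sec:model}

The state $\omega_0$ takes values in a standard Borel space. The observations $y^0,y^M,y^1,y^2,\dots$ take values in Euclidean spaces. The major follower plays $u^M=\gamma^M(y^M)\in\U^M\subset\R^p$. Minor follower $i$ plays $u^i=\gamma^i(y^i,y^M)\in\U\subset\R^d$. The leader's action $u^0\in\U^0\subset\R^{d_0}$ is a function of $(y^0,y^M,u^M)$. Her strategy is \emph{static} if it does not depend on $u^M$. Strategies are Borel and pure unless stated otherwise. The costs in $\PN$ are
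\begin{gather*}
J_N^0=\E\, c^0(\omega_0,u^0,u^M,\bar u_N),\qquad
J_N^M=\E\, c^M(\omega_0,u^0,u^M,\bar u_N),\\
J_N^i=\E\, c(\omega_0,u^i,u^M,\bar u_N),\qquad \bar u_N=\frac1N\sum_{i=1}^N u^i.
\end{gather*}
We call the last argument of a cost the \emph{aggregate}. It ranges over the convex hull of $\U$, and we count it among the action variables.

\begin{assumption}\label{as:basic}\hfill
\begin{enumerate}
\item Given $\omega_0$, the $y^i$, $i\ge1$, are independent of $(y^0,y^M)$ and i.i.d.\ with law $\nu(dy|\omega_0)=h(y,\omega_0)\tilde\nu(dy)$, where $\tilde\nu$ is a probability measure.
\item $\U$ and $\U^M$ are compact. Either $\U^0$ is compact, or $\U^0=\R^{d_0}$ and $c^0\to\infty$ as $|u^0|\to\infty$, uniformly in the other variables.
\item The costs are Borel, bounded below, and continuous in the action variables. They are bounded when $u^0$ ranges over a bounded set.
\end{enumerate}
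\end{assumption}

In $\Pinf$ all minor followers use one strategy $\gamma$, and the aggregate is
\[
\bar u_\infty=m_\gamma(\omega_0,y^M):=\int\gamma(y,y^M)\,\nu(dy|\omega_0).
\]
It is held fixed when a follower deviates. The consistency condition displayed in \cite{SBB} conditions on $y^M$ only. We also condition on $\omega_0$, as the law of large numbers requires. The two conventions agree in the counterexample of Proposition \ref{prop:ex}(i).

The \emph{regret} of a follower is her expected cost minus the infimum of that cost over her unilateral deviations. For $N\le\infty$, let $r_N$ be the largest regret of a minor follower. The minor followers' strategies are an \emph{exact response} to $\gamma^M$ if $r_N=0$. The leader-major optimal value at tolerance $\hat\epsilon\ge0$ is
\[
V_N(\hat\epsilon):=\inf\{J_N^0:\ r_N\le\hat\epsilon\}.
\]
The infimum is over all profiles, symmetric or not. The minor followers' costs do not involve $u^0$, so static leader strategies suffice. By Assumption \ref{as:basic}, these may be restricted to a fixed compact set $K^0\subset\U^0$.

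\begin{definition}
A profile is an \emph{$(\epsilon^0,\hat\epsilon)$-incentive equilibrium} of $\PN$, $N\le\infty$, if every follower, major or minor, has regret at most $\hat\epsilon$, and $J_N^0\le V_N(\hat\epsilon)+\epsilon^0$. It is \emph{exact} if $\epsilon^0=\hat\epsilon=0$.
\end{definition}

No $\hat\epsilon$-Nash response to any leader strategy costs the leader less than $V_N(\hat\epsilon)$. Such a profile is therefore both approximately leader-major optimal and an approximate optimistic Stackelberg equilibrium, as required in \cite{SBB}.

We use \emph{affine} leader strategies
\begin{equation}\label{eq:affine}
u^0=\gamma^0(y^0,y^M)+Q(y^M)\,[u^M-\gamma^M(y^M)].
\end{equation}
The matrix $Q$ is the \emph{gain}, and $\E|Q|^2$ is the \emph{energy}, where $|\cdot|$ is the Euclidean norm. Symmetric profiles of this form \emph{converge almost surely} if $\gamma^0_N$, $Q_N$, $\gamma^M_N$ and $\gamma_N$ do so when evaluated at the observations.

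We write $\Prob_z$ and $\E_z$ for conditioning on $y^M=z$. All measurable choices below are selections from Borel sets, made by the Jankov--von Neumann theorem and then modified on a null set.

\section{Pure Incentive Equilibria under Approximate Responses.}\label{sec:approx}

We need two more assumptions. The first allows purification. The second makes affine strategies admissible and effective.

\begin{assumption}\label{as:pure}
Either $\tilde\nu$ is atomless, or $\U$ is convex and $c$ is convex in $u^i$.
\end{assumption}

\begin{assumption}\label{as:major}
$\U^0=\R^{d_0}$. The cost $c^M$ is convex and differentiable in $(u^0,u^M)\in\R^{d_0}\times\R^p$, and strictly convex in $u^0$. Its gradient in $(u^0,u^M)$ is continuous in all action variables, and is bounded when $(u^0,u^M)$ ranges over a bounded set.
\end{assumption}

Call $\hat\epsilon>0$ \emph{regular} if $V_\infty$ is finite near $\hat\epsilon$ and continuous at $\hat\epsilon$. The next result is proved in Appendix \ref{app:approx}.

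\begin{theorem}\label{thm:approx}
Let Assumptions \ref{as:basic} and \ref{as:pure} hold. Then all but countably many $\hat\epsilon>0$ are regular, and all are regular if the law of $y^M$ is atomless. For regular $\hat\epsilon$, the following hold.
\begin{enumerate}
\item $V_N(\hat\epsilon)\to V_\infty(\hat\epsilon)$. Suppose that $y^M$ is atomless and that $c$ and $c^0$ are uniformly Lipschitz in the aggregate for $u^0\in K^0$. Then there is a constant $C$ such that
\[
|V_N(\hat\epsilon)-V_\infty(\hat\epsilon)|\le \frac{C}{\hat\epsilon\sqrt N}
\qquad\text{whenever } \frac{C}{\sqrt N}\le\hat\epsilon\le1.
\]
\item Let Assumption \ref{as:major} hold and let $\epsilon^0>0$. There is a pure symmetric profile, independent of $N$, with an affine leader strategy of bounded gain, that is an $(\epsilon^0,\hat\epsilon)$-incentive equilibrium of $\Pinf$ and of $\PN$ for all sufficiently large $N$.
\item Suppose that symmetric $(\epsilon^0,\hat\epsilon)$-incentive equilibria of $\PN$ converge pointwise, and that their leader strategies are affine with values in one compact set. Then the limit is an $(\epsilon^0,\hat\epsilon)$-incentive equilibrium of $\Pinf$.
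\end{enumerate}
\end{theorem}

Part (ii) supplies a convergent sequence, in fact a constant one. Its profile is nearly optimal against all responses, including asymmetric ones, whereas \cite[Theorem 4(ii)]{SBB} compares with symmetric responses only. Part (iii) recovers the assertion of \cite[Theorem 3(ii)]{SBB} for regular tolerances.

\section{Failure of the Mean-Field Limit under Exact Responses.}\label{sec:ex}

Let $\omega_0$ be constant, and let all observations be independent and uniform on $[0,1]$. Take $\U=[-2,2]$, $\U^M=[-1,1]$, and $\U^0=[-3,3]$ or $\U^0=\R$. Write $m$ for the aggregate and put $g(x)=(x-x^2)/(1+x^2)$. For a parameter $\theta\le0$, let
\begin{equation}\label{eq:example}
\begin{gathered}
c^0=(u^0-m)^2+(u^M)^2+m^2,\qquad c^M=(u^0)^2+(u^M+1)^2+m^2,\\
c=\tfrac12\big(u^i-g(m+\theta)\big)^2+(m+\theta)+2.
\end{gathered}
\end{equation}
For $\theta=0$ and $\U^0=[-3,3]$, this game satisfies \cite[Assumption 4]{SBB}. The following result is proved in Appendix \ref{app:ex}.

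\begin{proposition}\label{prop:ex}\hfill
\begin{enumerate}
\item For $\theta=0$ and large $N$, the game \eqref{eq:example} has exact symmetric incentive equilibria with affine leader strategies, at which $\nabla_{u^0}c^M\ne0$. They converge uniformly, but the limit is not an $(\epsilon^0,0)$-incentive equilibrium of $\Pinf$ for any $\epsilon^0<1$. In fact $V_N(0)\to1$ and $V_\infty(0)=0$.
\item For every $\theta<0$, the sequence $N[V_N(0)-V_\infty(0)]$ has a positive limit.
\item There is a game satisfying all the hypotheses of Theorem \ref{thm:approx}(i) for which
\[
\liminf_{N\to\infty}\sqrt N\,[V_N(\hat\epsilon)-V_\infty(\hat\epsilon)]>0\qquad\text{for every }\hat\epsilon\in(0,1/9].
\]
\end{enumerate}
\end{proposition}

Part (i) contradicts \cite[Theorem 3(ii)]{SBB} at $\epsilon=(0,0)$. Step 2 of the proof there identifies the limit of the infimum over finite-population responses with the infimum over mean-field responses. In \eqref{eq:example}, the response that the leader prefers is a double root of the equilibrium equation. Each follower's influence on the aggregate, of order $1/N$, destroys this root.

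\section{Exact Mean-Field Limits for Almost Every Smooth Game.}\label{sec:exact}

In the example, a small shift of the aggregate restores convergence. We now show that this is a general phenomenon. We write the action variables of $c$ as $(u,v,m)$.

\begin{assumption}\label{as:smooth}
The following hold for an integer $k\ge p+2$ and constants $\kappa,\beta,\mu>0$.
\begin{enumerate}
\item $\U$ is convex with nonempty interior. The set $\U^M$ is a finite union of images of $[-1,1]^p$ under $C^\infty$ maps, for example a polytope or a ball.
\item $c(\omega_0,\cdot)$ is $C^{k+2}$ on $\R^d\times\R^p\times\R^d$. For $u$ in a neighborhood of $\U$, its derivatives of orders $1,\dots,k+2$ are bounded uniformly in all variables.
\item For all $(\omega_0,v,m)$, we have $\nabla^2_{uu}c\succeq\kappa I$ on $\U$. Also $\mathbf n\cdot\nabla_uc\ge\beta$ at every $u\in\partial\U$, for every unit outward normal $\mathbf n$ at $u$.
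\item When $u^0$ ranges over a bounded set, $c^0$ and its gradient in the aggregate are Lipschitz in the action variables, uniformly in $\omega_0$. The cost $c^M$ is $\mu$-strongly convex in $u^0$.
\end{enumerate}
\end{assumption}

The strength and the sign of the interaction $\nabla^2_{um}c$ are unrestricted, so the minor followers may have many equilibria.

\begin{assumption}\label{as:signal}
There is $s\in\{2,\infty\}$ with the following property. For every $\eta>0$ there is a Borel function $\chi=\chi(\omega_0,y^M)$, with values in a finite set $\{1,\dots,q\}$, such that for almost every $z$ and all bounded $f$,
\[
\big\|\E_z[f(y^1)\,|\,\omega_0]-\E_z[f(y^1)\,|\,\chi]\big\|_{L^s(\Prob_z)}\le\eta\,\|f(y^1)\|_{L^s(\Prob_z)}.
\]
If $s=2$, we also require $\inf_{z,j}\Prob_z(\chi=j)>0$.
\end{assumption}

This holds with $s=\infty$ if the laws $\nu(\cdot|\omega_0)$ form a totally bounded set in total variation: partition the states into cells of small diameter. That covers finite state spaces, finite observation spaces for the minor followers, and compact state spaces on which $\nu$ is continuous in total variation.

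It holds with $s=2$ for the Gaussian observations of \cite{SBB}, where $y^i=\omega_0+w^i$ and $y^M=\omega_0+w^M$ with independent standard normal variables. Indeed, the law of $(\omega_0-z/2,\,y^1-z/2)$ under $\Prob_z$ does not depend on $z$. The conditional expectation operator is compact, since it is diagonal in Hermite bases with singular values $3^{-j/2}$. Conditioning on a fine finite partition of the range of $\omega_0-z/2$ therefore approximates it in norm.

Let $L\ge\kappa$ bound the norms of $\nabla^2_{uu}c$ and $\nabla^2_{um}c$ for $u\in\U$. Fix $\chi$ corresponding to
\begin{equation}\label{eq:eta}
\eta=\frac{\kappa}{4L}\quad\text{if }s=\infty,\qquad
\eta=\Big(\frac{\kappa}{8L}\Big)^{k+1}\quad\text{if }s=2.
\end{equation}
Put $n=dq$. For $\theta=(\theta_1,\dots,\theta_q)\in\R^n$, let $\PN(\theta)$ be the game in which the minor followers' cost is
\[
c(\omega_0,u^i,u^M,\bar u_N+\theta_\chi).
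\]
One may view $\theta_\chi$ as an exogenous background load. Let $V_N^\theta$ be the value of this game at tolerance zero, and set
\[
\alpha:=1-\frac{p+1}{k}\in(0,1).
\]
The next theorem is proved in Appendix \ref{app:rate}. For parameters, ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:basic} and \ref{as:major}--\ref{as:signal} hold. There is $N_0$, independent of $\theta$, such that the following hold.
\begin{enumerate}
\item For every $\theta$ and $N_0\le N\le\infty$, every $\gamma^M$ has an exact pure response. All exact responses are symmetric, and $V_N^\theta$ is attained.
\item For every ball $\Theta\subset\R^n$ there is $C$ such that
\[
\int_\Theta|V_N^\theta-V_\infty^\theta|\,d\theta\le CN^{-\alpha}\qquad(N\ge N_0).
\]
For almost every $\theta$, we have $|V_N^\theta-V_\infty^\theta|=O(N^{-a})$ for all $a<\alpha$. If $y^M$ takes finitely many values, the rate is $O(1/N)$ for almost every $\theta$.
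\item For almost every $\theta$ and almost every $z$, consider the pairs $(v,\gamma(\cdot,z))$ formed by an action $v\in\U^M$ and an exact response to it under $\Prob_z$. The sets of such pairs in $\PN(\theta)$ and in $\Pinf(\theta)$ are at Hausdorff distance $O(1/N)$ in $\R^p\times L^s(\Prob_z)$.
\item For almost every $\theta$ there are a constant $C$ and numbers $\epsilon_N$, with $\epsilon_N=O(N^{-a})$ for all $a<\alpha$, with the following property. For every $t\in(0,1]$, the games $\PN(\theta)$, $N\ge N_0$, have pure symmetric $(Ct+\epsilon_N,0)$-incentive equilibria with affine leader strategies and $|Q_N|\le C/t$. These converge almost surely to a $(Ct,0)$-incentive equilibrium of $\Pinf(\theta)$.
\end{enumerate}
\end{theorem}

The game \eqref{eq:example} with $\U^0=\R$ satisfies these assumptions for every $k$, with $q=1$. By Proposition \ref{prop:ex}, the exceptional set of shifts cannot be removed, and no rate better than $1/N$ holds for almost every shift. We do not claim that $\alpha$ is optimal for a given finite $k$.

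In part (iv), the leader accepts a small loss in exchange for uniformly bounded gains. To remove this loss, we also perturb the other two costs linearly. For $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_q)\in\R^{p+n}$ and $\xi\in\R^{d_0}$, let $\PN(\theta,\zeta,\xi)$ be the game $\PN(\theta)$ with $c^0$ and $c^M$ replaced by
\[
c^0+\zeta_0\cdot u^M+\zeta_\chi\cdot\bar u_N\qquad\text{and}\qquad c^M+\xi\cdot u^0 .
\]
The following result is proved in Appendix \ref{app:exact}.

\begin{theorem}\label{thm:exact}
Let the assumptions of Theorem \ref{thm:rate} hold, and let $c^0$ be strictly convex in $u^0$. For almost every $\theta$, then for almost every $\zeta$, and then for almost every $\xi$, the games $\PN(\theta,\zeta,\xi)$ have the following properties.
\begin{enumerate}
\item For $N_0\le N\le\infty$, there is an almost surely unique leader-major optimal profile at tolerance zero with a static leader strategy. It is pure and symmetric, and an affine strategy \eqref{eq:affine} turns it into an exact incentive equilibrium.
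\item As $N\to\infty$, these exact incentive equilibria converge almost surely, gains included, to the one for $N=\infty$.
\item If $d_0\ge3$, the limiting leader strategy has finite energy.
\end{enumerate}
\end{theorem}

The dimension in (iii) cannot be lowered. Let $d_0\le2$, let $\omega_0=y^M$ be uniform on the unit ball of $\R^{d_0}$, and let the other observations be constant. Take $\U=\U^M=[-1,1]$ and
\[
c=(u^i)^2,\qquad c^0=|u^0|^2+(u^M)^2,\qquad c^M=|u^0+\omega_0|^2+(u^M+2)^2 .
\]
For $|\zeta_0|<2$, the leader's optimum has $u^0=0$ and $u^M=-\zeta_0/2$. Consider an exact incentive strategy that is differentiable in $u^M$. By the major follower's first-order condition, its derivative at that point has norm at least $2/|2y^M+\xi|$. This has infinite second moment whenever $|\xi|<2$.

\section{Conclusions and Future Research Directions.}

For approximate responses and atomless observations, pure symmetric incentive equilibria of bounded gain exist in all large games satisfying our assumptions, and they can be chosen independent of the population size. For exact responses the mean-field game can misstate the leader's value. Within the smooth class of Section \ref{sec:exact}, this happens only for a null set of shifts.

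Our results concern the optimistic equilibrium concept and compact follower action sets. They do not cover the unbounded quadratic costs used as examples in \cite{SBB}. It remains to treat exact responses when the minor followers' costs are nonconvex, and to decide whether the generic rate is exactly $1/N$ when $y^M$ has a continuous law.

\appendix

\section{Proof of Theorem \ref{thm:approx}.}\label{app:approx}

We begin with the affine construction of \cite{Basar}, in explicit form. For a profile with a bounded static leader strategy $\gamma^0$ and $N\le\infty$, put
\[
A(z)=\E_z\nabla_{u^0}c^M,\qquad B(z)=\E_z\nabla_{u^M}c^M,
\]
with the gradients evaluated along the profile.

\begin{lemma}\label{lem:affine}
Let Assumption \ref{as:major} hold. Whenever $A(z)\neq0$, the gain $Q=-AB^\top/|A|^2$ in \eqref{eq:affine} makes $\gamma^M(z)$ a best response given $y^M=z$, and $|Q|=|B|/|A|$.
\end{lemma}

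\begin{proof}
By convexity, a deviation by $\Delta$ raises the conditional cost by at least $(Q^\top A+B)\cdot\Delta=0$.
\end{proof}

Fix a unit vector $e\in\R^{d_0}$. Replace $\gamma^0$ by $\gamma^0+\varsigma(z)te$, where $t>0$ and $\varsigma(z)=\pm1$, and let $A'$ be the new value of $A$. Strict convexity in $u^0$ gives
\begin{equation}\label{eq:push}
\varsigma\, e\cdot A'>\varsigma\, e\cdot A ,
\end{equation}
and the difference is at least $\mu t$ under $\mu$-strong convexity. In particular $A'\neq0$ if $\varsigma$ is the sign of $e\cdot A$, taken to be $+1$ at zero.

\medskip\noindent\emph{Step 1: replacing the aggregate by its mean.}
Let $\rho(\omega_0,\cdot)$ be a nondecreasing concave modulus of continuity of $c$ and $c^0$ in the aggregate, uniform over the other action variables with $u^0\in K^0$. It can be chosen bounded and jointly measurable. Let $D$ be the diameter of $\U$, and put
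\[
\delta_N=1/N+\E\,\rho(\omega_0,2D/\sqrt N).
\]
Then $\delta_N\to0$, and $\delta_N=O(N^{-1/2})$ in the Lipschitz case.

For a randomized minor strategy $\pi(du|y,z)$, define $m_\pi$, $J^0_\infty$ and $r_\infty$ by integrating the action against $\pi$. Given pure strategies $\gamma^1,\dots,\gamma^N$, let $\pi$ choose one of them uniformly at random. Let $\bar u'$ be their average action, possibly after one follower deviates. Conditional independence gives
\[
\E\big[\,|\bar u'-m_\pi|\ \big|\ \omega_0,y^M\big]\le D/\sqrt N+D/N .
\]
By Jensen's inequality, replacing $\bar u'$ by $m_\pi$ changes the expected cost of the leader or of a minor follower by at most $\delta_N$. Averaging the regrets over $i$ gives
\begin{equation}\label{eq:compare}
r_\infty(\pi)\le r_N+2\delta_N,\qquad |J^0_N-J^0_\infty|\le\delta_N .
\end{equation}
For a symmetric pure profile we also get $r_N\le r_\infty+2\delta_N$.

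\medskip\noindent\emph{Step 2: purification.}
Fix a static $K^0$-valued $\gamma^0$ and a strategy $\gamma^M$. We claim that any $\pi$ can be replaced by a pure strategy with an arbitrarily small increase in $r_\infty$ and $J_\infty^0$. In the convex case, use the barycenter of $\pi$. It preserves $m_\pi$ and does not increase the follower's cost.

In the atomless case we use a random choice, in the spirit of \cite{AKRRW}. Write $\pi(\cdot|y,z)$ as the law of $f(y,z,X)$, with $f$ Borel and $X$ uniform on $[0,1]$. Let $C_{l,j}$, $j\ge1$, be the dyadic cubes of side $2^{-l}$. Let $X_j$ be independent copies of $X$, and put $\gamma_l(y,z)=f(y,z,X_j)$ for $y\in C_{l,j}$. For bounded $\varphi$, the random integral $\int\varphi(\omega_0,z,\gamma_l(y,z))\,\nu(dy|\omega_0)$ has mean $\iint\varphi\,d\pi\,d\nu$. Its variance is at most
\[
\|\varphi\|_\infty^2\sum_j\nu(C_{l,j}|\omega_0)^2 ,
\]
which tends to zero because $\nu(\cdot|\omega_0)$ is atomless.

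Apply this to the coordinates of $u$ and to $c(\omega_0,u,\gamma^M(z),m_\pi(\omega_0,z))$, and integrate over $(\omega_0,z)$. For suitable realizations of the $X_j$, we obtain $m_{\gamma_l}\to m_\pi$ in $L^2$, and the cost of $\gamma_l$ against $m_\pi$ converges to that of $\pi$. Replacing $m_\pi$ by $m_{\gamma_l}$ changes every relevant cost by at most $\E\rho(\omega_0,|m_{\gamma_l}-m_\pi|)\to0$. This proves the claim.

Steps 1 and 2 yield, for $\epsilon>2\delta_N$,
\begin{equation}\label{eq:sandwich}
V_\infty(\epsilon+3\delta_N)-\delta_N\ \le\ V_N(\epsilon)\ \le\ V_\infty(\epsilon-2\delta_N)+\delta_N .
\end{equation}

\medskip\noindent\emph{Step 3: regular tolerances and part (i).}
Fix $v_0\in\U^M$. Consider the probability measures on pairs $(y,u)$, $u\in\U$, with first marginal $\tilde\nu$. They form a compact, convex and metrizable set in the weak topology. On this set, integration is continuous for any function that is measurable in $y$, continuous in $u$, and dominated by a $\tilde\nu$-integrable function of $y$; see \cite{MW} for this framework. Hence, for each $z$,
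\[
(\pi',\pi)\mapsto\E_z\int c(\omega_0,u,v_0,m_\pi(\omega_0))\,h(y,\omega_0)\,\pi'(dy,du)
\]
is continuous, and it is affine in $\pi'$. The Kakutani--Fan--Glicksberg theorem gives a $\pi$ that is a best response to itself. Selecting it measurably in $z$ and disintegrating gives a randomized strategy with zero regret. By Step 2, $V_\infty(\epsilon)<\infty$ for every $\epsilon>0$. Since $V_\infty$ is monotone, it has at most countably many discontinuities.

Now let $y^M$ be atomless, let $0<\epsilon<\epsilon'$, and let $0<t<\epsilon/\epsilon'$. Take a profile with $r_\infty\le\epsilon'$ and a static $K^0$-valued leader strategy. Its regret equals $\E\,r(y^M)$, where the conditional regret $r(z)\ge0$ depends only on the strategies at $z$. Choose an event $S\in\sigma(y^M)$ of probability $t$ on which $r$ takes its lowest values. Then $\E[r\mathbf 1_S]\le t\epsilon'$. Outside $S$, switch to a profile of the same kind with regret at most $\epsilon-t\epsilon'$. The new regret is at most $\epsilon$. The leader's cost rises by at most $(1-t)C_0$, where $C_0$ is the oscillation of $c^0$ for $u^0\in K^0$. Thus
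\[
0\le V_\infty(\epsilon)-V_\infty(\epsilon')\le C_0(1-\epsilon/\epsilon'),
\]
and every positive tolerance is regular. With \eqref{eq:sandwich}, this gives $|V_N(\epsilon)-V_\infty(\epsilon)|\le\delta_N+3C_0\delta_N/\epsilon$ for $\epsilon>2\delta_N$. Convergence at a regular tolerance follows from \eqref{eq:sandwich} alone. This proves (i).

\medskip\noindent\emph{Step 4: part (ii).}
By regularity, there is a pure mean-field profile with a static $K^0$-valued leader strategy such that $r_\infty<\hat\epsilon$ and $J_\infty^0\le V_\infty(\hat\epsilon)+\epsilon^0/4$. Apply \eqref{eq:push} with small $t$. We obtain $A\ne0$ almost surely and, by bounded convergence, $J_\infty^0\le V_\infty(\hat\epsilon)+\epsilon^0/2$.

Take the gain of Lemma \ref{lem:affine}, but set it to zero where its norm exceeds $K$. On that event the major follower's conditional regret is bounded by a constant independent of $K$. Elsewhere it is zero. Fix $K$ so large that her regret in $\Pinf$ is at most $\hat\epsilon/2$.

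The leader's action now lies in one compact set for all $u^M\in\U^M$. Step 1, with a modulus for $c^M$ on this set, shows that $J_N^M-J_\infty^M\to0$ uniformly over the major follower's strategies. So all regrets in $\PN$ are at most $\hat\epsilon$ for large $N$. Likewise $J_N^0\to J_\infty^0$. Since $V_N(\hat\epsilon)\to V_\infty(\hat\epsilon)$, part (ii) follows.

\medskip\noindent\emph{Step 5: part (iii).}
Pointwise convergence $\gamma_N\to\gamma$ gives $m_{\gamma_N}\to m_\gamma$. Hence the aggregates converge in probability to $m_\gamma$, also after a unilateral deviation. Affine maps that converge pointwise on the compact set $\U^M$ converge uniformly on it. By bounded convergence, every equilibrium cost and the cost of every fixed deviation converge to their mean-field counterparts. The regret bounds therefore pass to the limit, and so does the bound on $J^0_N$, by (i). \qed

\section{Proof of Proposition \ref{prop:ex}.}\label{app:ex}

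\emph{Parts (i) and (ii).}
We have $|g|<5/4$, and all derivatives of $g$ are bounded. For large $N$, a minor follower's cost is therefore strictly convex in her own action, including its effect on the aggregate, and its minimizer is interior. Her private observation is independent of everything else. So in an exact response her action depends on $y^M$ only.

Fix $y^M$ and put $x=\bar u_N+\theta$. The first-order condition is
\[
(u^i-g(x))\big(1-g'(x)/N\big)+1/N=0 .
\]
Hence all $u^i$ are equal, and exact responses correspond to solutions of
\begin{equation}\label{eq:root}
f(x)=\theta-\frac1{N-g'(x)},\qquad f(x):=x-g(x)=\frac{x^2(x+1)}{1+x^2}.
\end{equation}
Mean-field responses correspond to solutions of $f(x)=\theta$.

We have $f\ge0$ on $[-1,\infty)$ and $f'\ge1/2$ on $(-\infty,-1]$. Let $x_\theta\le-1$ solve $f(x_\theta)=\theta$. By the intermediate value theorem, \eqref{eq:root} has a nonempty compact set of solutions. Its right-hand side is negative, so every solution lies below $-1$ and satisfies
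\[
x=x_\theta-\frac{1}{Nf'(x_\theta)}+o(1/N),
\]
uniformly over solutions. Let $u_N=x-\theta$ be an equilibrium action of least absolute value. The leader's optimum is $u^0=u_N$, $u^M=0$, so $V_N(0)=u_N^2$.

If $\theta<0$, the only mean-field response is $u_\infty=g(x_\theta)<-1$. Hence $N[V_N(0)-V_\infty(0)]\to2|u_\infty|/f'(x_\theta)$, which proves (ii).

If $\theta=0$, then $u_N\in[-2,-1)$ and $u_N\to-1$. At the optimum, $\nabla_{u^0}c^M=2u_N\ne0$. The strategy $u^0=u_N-u^M/u_N$ takes values in $[-3,3]$ and makes $u^M=0$ the major follower's best response. This gives exact incentive equilibria. They converge uniformly to the profile $u^0=-1+u^M$, $\gamma^M=0$, $\gamma=-1$, which costs the leader $1$. But $\gamma=0$ is also a mean-field response, so $V_\infty(0)=0$. This proves (i).

\medskip\noindent\emph{Part (iii).}
Let $\omega_0=\pm1$ with equal probabilities, and let $y^i$ have conditional density $(1+\omega_0y)/2$ on $[-1,1]$. Let $y^0$ and $y^M$ be uniform and independent of everything else. Let all action sets be $[-1,1]$, and take
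\[
c=(u^i-\omega_0)^2,\qquad c^0=|m-\omega_0/3|,\qquad c^M=0 .
\]
Since $\E[\omega_0|y^i]=y^i$, the regret of follower $i$ is $\E(u^i-y^i)^2$. Since $\E[y^i|\omega_0]=\omega_0/3$, we have $V_\infty(\hat\epsilon)=0$.

The conditional variance of $y^i$ is $2/9$. If the regret is at most $1/9$, the triangle inequality gives
\[
\E\operatorname{Var}(u^i\,|\,\omega_0,y^M)\ge b:=(\sqrt2-1)^2/9 .
\]
Let $X$ be the difference of two copies of $\bar u_N$ that are independent given $(\omega_0,y^M)$. Then $\E X^2\ge2b/N$ and $\E X^4\le C/N^2$. By H\"older's inequality,
\[
2J_N^0\ge\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\frac{(2b)^{3/2}}{\sqrt{CN}} .
\]
This proves (iii). \qed

\section{Proof of Theorem \ref{thm:rate}.}\label{app:rate}

We first prove a stability lemma. For $F:\R^{n+p}\to\R^n$, let $\sigma(w)$ be the smallest of the $n$ singular values of $DF(w)$.

We use the following form of Yomdin's theorem (\cite{Yomdin}; \cite[Theorem 9.2]{YC}). Let $F$ be $C^k$ on a ball, with derivatives of orders $1,\dots,k$ bounded by $\Lambda$. Consider the points of the ball where the decreasingly ordered singular values of $DF$ are at most $\lambda_1,\dots,\lambda_n$. For $0<t\le1$, the image of this set can be covered by
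\[
C\sum_{i=0}^n\lambda_1\cdots\lambda_i\;t^{-i-(n+p-i)/k}
\]
balls of radius $t$. The constant depends only on $n,p,k,\Lambda$ and the radius of the ball.

\begin{lemma}\label{lem:stable}
Let $F\in C^k(\R^{n+p};\R^n)$, $k\ge p+2$, have derivatives of orders $1,\dots,k$ bounded by $\Lambda$. For $R>0$, put
\[
\lambda(\theta)=\min\Big\{1,\ \min_{|w|\le R+1}\max\big(|F(w)-\theta|,\sigma(w)\big)\Big\}.
\]
\begin{enumerate}
\item For every ball $\Theta$ and every $t>0$, the set $\{\theta\in\Theta:\lambda(\theta)\le t\}$ has measure at most $Ct^\alpha$. Here $C$ depends only on $n,p,k,\Lambda,R,\Theta$.
\item Let $F_1,F_2$ be continuous and uniformly within $\delta$ of $F$, with $3\delta<\lambda(\theta)$. If $F_1(w_0)=\theta$ and $|w_0|\le R$, then $F_2(w)=\theta$ for some $w$ with $|w-w_0|\le2\delta/\lambda(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $t<1$. Apply Yomdin's theorem with $\lambda_1=\dots=\lambda_{n-1}=\max(\Lambda,1)$ and $\lambda_n=t$. The set $F(\{|w|\le R+1,\ \sigma(w)\le t\})$ is covered by $Ct^{-(n-1)-(p+1)/k}$ balls of radius $t$. The doubled balls cover $\{\lambda\le t\}$ and have total measure at most $Ct^\alpha$.

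(ii) Write $\lambda=\lambda(\theta)$. For $b\in\R^n$ with $|b|\le2\delta$, solve
\[
\dot w=DF(w)^\top\big(DF(w)DF(w)^\top\big)^{-1}b,\qquad w(0)=w_0 .
\]
Along the solution $F(w(t))=F(w_0)+tb$, which is within $3\delta<\lambda$ of $\theta$ for $t\le1$. So, while $|w|\le R+1$, we have $\sigma(w)\ge\lambda$ and $|\dot w|\le2\delta/\lambda<1$. The solution therefore exists up to time one. Its endpoint $W(b)$ is continuous in $b$ and lies within $2\delta/\lambda$ of $w_0$. The map
\[
b\mapsto b+\theta-F_2(W(b))=[\theta-F(w_0)]+(F-F_2)(W(b))
\]
sends the ball $|b|\le2\delta$ into itself. At a Brouwer fixed point, $F_2(W(b))=\theta$.
\end{proof}

In Steps 1--3 we fix $z$ and work under $\Prob_z$. Constants do not depend on $z$, $N$ or $\theta$.

\medskip\noindent\emph{Step 1: reduction to $n$ equations.}
Write $\|\cdot\|$ for the norm of $L^s(\Prob_z)$. For a profile, it denotes the largest norm of a component. For an $\R^d$-valued function $f$, define $\ell(f)\in\R^n$ by
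\[
\ell_j(f)=\E_z[f(y^1)\,|\,\chi=j],
\]
with $\ell_j=0$ if the cell is null. By Assumption \ref{as:signal}, $|\ell(f)|\le C\|f\|$. Put
\[
D_\infty f=\E_z[f(y^1)\,|\,\omega_0]-\ell_\chi(f),\qquad
D_N(f^1,\dots,f^N)=\frac1N\sum_{i=1}^N\big[f^i(y^i)-\ell_\chi(f^i)\big].
\]
Assumption \ref{as:signal} extends to vector-valued functions, by summing over coordinates if $s=2$ and by testing against unit vectors if $s=\infty$. So $\|D_\infty f\|\le\eta\|f\|$.

Given $\omega_0$, the difference $D_Nf-N^{-1}\sum_jD_\infty f^j$ is an average of independent centered terms. Separate the term $j=i$ and bound the rest by its second moment. This gives
\begin{equation}\label{eq:DN}
\big\|\,\E_z[\,|D_Nf|\ |\,y^i]\,\big\|\le(\eta+3N^{-1/2})\|f\| .
\end{equation}

Let $\phi_N=\nabla_uc+N^{-1}\nabla_mc$ and $\phi_\infty=\nabla_uc$. For $w=(x,v)\in\R^n\times\R^p$, define
\[
H_N^i(\gamma;w)=\E_z\big[\phi_N(\omega_0,\gamma^i(y^i),v,x_\chi+D_N\gamma)\,\big|\,y^i\big].
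\]
For $N=\infty$ a profile has one component. Define $T_N$ on $\U$-valued profiles by
\[
(T_N\gamma)^i=\Pi_{\U}\big(\gamma^i-L^{-1}H^i_N(\gamma;w)\big),
\]
where $\Pi_\U$ is the Euclidean projection. If two profiles differ by $f$, the mean value formula bounds the difference of their images pointwise by
\[
(1-\kappa/L+C/N)\,|f^i|+(1+C/N)\,\E_z[\,|D_Nf|\ |\,y^i].
\]
By \eqref{eq:eta} and \eqref{eq:DN}, there is $N_0$ such that $T_N$ is a contraction with constant $1-\kappa/(2L)$ for $N_0\le N\le\infty$. It preserves symmetric profiles, so its unique fixed point is symmetric. Call the common strategy $\Gamma_N(w)$. It is uniformly Lipschitz in $w$, because $T_N$ is. Picard iteration with Borel versions of the conditional laws gives a version that is jointly Borel in $(y,z,w)$.

Enlarge $N_0$ so that $\mathbf n\cdot\phi_N\ge\beta/2$ on $\partial\U$. At a fixed point, $-H_N^i$ lies in the normal cone of $\U$ at $\gamma^i(y^i)$. If it were nonzero, the normal $\mathbf n=-H_N^i/|H_N^i|$ would give $-|H_N^i|\ge\beta/2$. So $\Gamma_N(w)$ is the unique $\U$-valued solution of $H_N=0$.

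Enlarge $N_0$ again so that a follower's cost is strictly convex in her own action when its effect on the aggregate is included. Her best response is then interior and is characterized by its first-order condition. If $x=\theta+N^{-1}\sum_i\ell(\gamma^i)$, then $\bar u_N+\theta_\chi=x_\chi+D_N\gamma$, and the first-order conditions read $H_N=0$. The same holds for $N=\infty$ with $x=\theta+\ell(\gamma)$. Therefore the pairs formed by an action $v$ and an exact response to it are precisely the pairs $(v,\Gamma_N(x,v))$ with $(x,v)$ in
\[
S_N(\theta,z):=\{(x,v)\in\R^n\times\U^M:\ F_N(x,v)=\theta\},\qquad F_N(w):=x-\ell(\Gamma_N(w)).
\]
Since $\ell(\Gamma_N)$ is bounded and continuous, $S_N$ is compact. By Brouwer's theorem, it contains a point $(x,v)$ for each $v\in\U^M$.

Let $G_N(w)$ be the minimum of $\E_zc^0$ over static leader strategies, when the major follower plays $v$ and the minor followers use $\Gamma_N(w)$. The minimum is attained by minimizing over $K^0$ for each $y^0$. The function $G_N$ is continuous in $w$ and Borel in $z$. Measurable selection gives
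\begin{equation}\label{eq:value}
V_N^\theta=\E\min_{w\in S_N(\theta,y^M)}G_N(w),
\end{equation}
and shows that the value is attained. This proves (i).

\medskip\noindent\emph{Step 2: the reduced problems differ by $O(1/N)$.}
Let every follower use $\gamma=\Gamma_\infty(w)$, and put $\Delta=D_N\gamma-D_\infty\gamma=\bar u_N-m_\gamma$. Then
\[
\big|\E_z[\Delta\,|\,\omega_0,y^i]\big|\le C/N,\qquad \E_z[\,|\Delta|^2\,|\,\omega_0,y^i]\le C/N .
\]
A second-order Taylor estimate for $\nabla_uc$ in the aggregate gives $|H_N^i(\gamma;w)|\le C/N$. Thus $\|T_N\gamma-\gamma\|\le C/N$, and the contraction property yields
\begin{equation}\label{eq:close}
\|\Gamma_N(w)-\Gamma_\infty(w')\|\le C\big(N^{-1}+|w-w'|\big),\qquad \sup_w|F_N(w)-F_\infty(w)|\le C/N .
\end{equation}

For any symmetric profile $\gamma$, the difference $\bar u_N-m_\gamma$ is centered given $(\omega_0,y^0)$ and has variance $O(1/N)$. Apply Assumption \ref{as:smooth}(iv) and \eqref{eq:close}. For every static $K^0$-valued $\gamma^0$, and $w=(x,v)$, $w'=(x',v')$ in $\R^n\times\U^M$, we get
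\begin{equation}\label{eq:cost}
\big|\E_zc^0(\omega_0,\gamma^0,v,\bar u_N)-\E_zc^0(\omega_0,\gamma^0,v',m_{\Gamma_\infty(w')})\big|\le C\big(N^{-1}+|w-w'|\big),
\end{equation}
where $\bar u_N$ is generated by $\Gamma_N(w)$. The same bound then holds for $|G_N(w)-G_\infty(w')|$.

\medskip\noindent\emph{Step 3: smoothness of $F_\infty$.}
We show that $F_\infty$ is $C^k$, with derivatives of orders $1,\dots,k$ bounded uniformly in $z$ and $w$.

First, $\Gamma_\infty(w)$ stays at distance at least $\beta/L$ from $\partial\U$. To see this, replace the action in the integrand of $H_\infty$ by a nearest boundary point, keeping the aggregate fixed. The normal component changes from zero to at least $\beta$, and $\nabla_uc$ is $L$-Lipschitz in $u$.

Suppose $s=\infty$. Since $\nabla_uc$ has $k+1$ bounded derivatives, $H_\infty$ is a $C^k$ map with bounded derivatives near the $\U$-valued elements of $L^\infty$. The estimate of Step 1 gives $\|I-L^{-1}D_\gamma H_\infty\|\le1-\kappa/(2L)$. So $D_\gamma H_\infty$ has an inverse of norm at most $2/\kappa$. The implicit function theorem gives a local $C^k$ solution. It stays in $\U$, so it equals $\Gamma_\infty$. Differentiating the equation bounds its derivatives uniformly, and the claim follows.

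Suppose $s=2$. Let $\mathcal G_l$ be increasing finite $\sigma$-fields that generate $\sigma(y^1)$. The maps
\[
\gamma\mapsto\Pi_\U\,\E_z\big[\gamma-L^{-1}H_\infty(\gamma;w)\,\big|\,\mathcal G_l\big]
\]
are contractions with the same constant as $T_\infty$. They converge pointwise to $T_\infty$ by martingale convergence. Hence their fixed points $\Gamma^{(l)}(w)$ converge to $\Gamma_\infty(w)$ in $L^2$. As before, $\Gamma^{(l)}$ is interior and solves the finite-dimensional equation
\begin{equation}\label{eq:finite}
\E_z\big[H_\infty(\Gamma^{(l)};w)\,\big|\,\mathcal G_l\big]=0 .
\end{equation}
The operator $D_\infty$ has norm at most $\eta$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^r$ is at most $2\eta^{1/(k+1)}=\kappa/(4L)$ for $2\le r\le2k+2$. So the linearization $\mathcal L$ of \eqref{eq:finite} has an inverse of norm at most $2/\kappa$ in each of these spaces. In particular $\Gamma^{(l)}$ is $C^{k+1}$ in $w$.

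Differentiate \eqref{eq:finite} $j\le k+1$ times. Then $\mathcal L\,\partial^j\Gamma^{(l)}$ is a finite sum of conditional expectations of bounded tensors applied to derivatives of $\Gamma^{(l)}$ and of $D_\infty\Gamma^{(l)}$. In each term, these derivatives have orders less than $j$ whose sum is at most $j$. H\"older's inequality and induction give
\[
\|\partial^j\Gamma^{(l)}\|_{L^{(2k+2)/j}}\le C\qquad(1\le j\le k+1),
\]
uniformly in $l$, $z$ and $w$. The maps $x-\ell(\Gamma^{(l)}(w))$ thus have uniformly bounded derivatives of orders $1,\dots,k+1$, and they converge pointwise to $F_\infty$. The Arzel\`a--Ascoli theorem proves the claim.

\medskip\noindent\emph{Step 4: parts (ii) and (iii).}
Compose the maps in Assumption \ref{as:smooth}(i) with the coordinatewise sine. This gives finitely many smooth periodic maps $\psi:\R^p\to\U^M$ whose images cover $\U^M$. Fix a ball $\Theta$. There is $R$ such that, for all $\theta\in\Theta$, $z$ and $N$, each point of $S_N(\theta,z)$ has the form $(x,\psi(\tau))$ with $|(x,\tau)|\le R$.

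Apply Lemma \ref{lem:stable} to each map $(x,\tau)\mapsto F_\infty(x,\psi(\tau))$. Let $\lambda(\theta,z)$ be the minimum of the resulting functions $\lambda$. It is Borel. By Step 3,
\begin{equation}\label{eq:tail}
\operatorname{Leb}\{\theta\in\Theta:\lambda(\theta,z)\le t\}\le Ct^\alpha\qquad(t>0),
\end{equation}
uniformly in $z$.

Let $d_N(\theta,z)$ be the Hausdorff distance between $S_N$ and $S_\infty$. Use Lemma \ref{lem:stable}(ii) with $\delta=C/N$ from \eqref{eq:close}, taking the parametrized maps $F_N$ and $F_\infty$ as $F_1,F_2$ in both orders. If $3\delta\ge\lambda$, use instead that both sets are nonempty and uniformly bounded. We obtain
\begin{equation}\label{eq:haus}
d_N(\theta,z)\le C\min\Big\{1,\frac{1}{N\lambda(\theta,z)}\Big\}.
\end{equation}
By \eqref{eq:value} and \eqref{eq:cost},
\[
|V_N^\theta-V_\infty^\theta|\le C\big(N^{-1}+\E\,d_N(\theta,y^M)\big).
\]
By \eqref{eq:tail} and \eqref{eq:haus},
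\[
\int_\Theta d_N(\theta,z)\,d\theta\le C\int_0^1(Nt)^{-\alpha}\,dt\le C'N^{-\alpha}.
\]
This proves the integral bound in (ii).

For $0<a<\alpha$, \eqref{eq:tail} and Fubini's theorem give $\int_\Theta\E\,\lambda(\theta,y^M)^{-a}\,d\theta<\infty$. Take a sequence $a\uparrow\alpha$ and a sequence of balls exhausting $\R^n$. For almost every $\theta$, we conclude that $\E\,d_N=O(N^{-a})$ for all $a<\alpha$, and that $\lambda(\theta,y^M)>0$ almost surely. The last fact gives $d_N=O(1/N)$ for almost every $z$. This proves the rest of (ii) and, with \eqref{eq:close}, part (iii).

\medskip\noindent\emph{Step 5: almost sure convergence.}
Fix $z$, suppose that $w_N\to w$, and put $f_N=\Gamma_N(w_N)-\Gamma_\infty(w)$. These functions are uniformly bounded, and they tend to zero in probability by \eqref{eq:close}.

Under $\Prob_z$, the law of $y^1$ has density $\E_zh(y,\omega_0)$ with respect to $\tilde\nu$. So $\nu(\cdot|\omega_0)$ is almost surely absolutely continuous with respect to this law. It follows that $\int f_N\,d\nu(\cdot|\omega_0)\to0$ and $D_\infty f_N\to0$ almost surely. Subtracting the two first-order conditions and using $\nabla^2_{uu}c\succeq\kappa I$ gives
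\[
\kappa|f_N(y^1)|\le C\big(|w_N-w|+N^{-1/2}+\E_z[\,|D_\infty f_N|\ |\,y^1]\big).
\]
By conditional bounded convergence, $f_N(y^1)\to0$ almost surely.

\medskip\noindent\emph{Step 6: part (iv).}
Take $\theta$ as at the end of Step 4. Let $\gamma^0$ and $w_\infty(z)$ attain $V_\infty^\theta$, and let $w_N(z)$ be a point of $S_N$ nearest to $w_\infty(z)$. Let $A_N$ be the vector $A$ of Appendix \ref{app:approx} for the profile given by $\gamma^0$ and $w_N$. The aggregates converge in probability under $\Prob_z$, so $A_N\to A_\infty$ almost surely.

Let $\varsigma_\infty$ be the sign of $e\cdot A_\infty$. Put $\varsigma_N=\varsigma_\infty$ if $\varsigma_\infty\, e\cdot A_N\ge-\mu t/2$, and $\varsigma_N=-\varsigma_\infty$ otherwise. Replace $\gamma^0$ by $\gamma^0+\varsigma_Nte$. By the strongly convex form of \eqref{eq:push}, the new vectors $A_N$ have norm at least $\mu t/2$ for $N_0\le N\le\infty$. Lemma \ref{lem:affine} gives gains with $|Q_N|\le C/t$, under which all followers have zero regret.

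Almost surely, $\varsigma_N=\varsigma_\infty$ for large $N$. So the leader strategies and their gains converge almost surely. The followers' strategies converge by Step 5. Finally, by \eqref{eq:cost} and Step 4,
\[
J_N^0\le V_\infty^\theta+Ct+C(N^{-1}+\E\,d_N)\le V_N^\theta+Ct+C'(N^{-1}+\E\,d_N),
\]
and $J_\infty^0\le V_\infty^\theta+Ct$. This proves (iv). \qed

\section{Proof of Theorem \ref{thm:exact}.}\label{app:exact}

Fix $\theta$ such that $d_N(\theta,y^M)\to0$ almost surely. By Appendix \ref{app:rate}, almost every $\theta$ qualifies. The sets $S_N$ do not depend on $\zeta$ or $\xi$.

\medskip\noindent\emph{Step 1: uniqueness.}
For $w=(x,v)\in S_N(\theta,z)$ we have $\ell(\Gamma_N(w))=x-\theta$. The leader's conditional cost is therefore $G_N(w)+\zeta\cdot M_z(w)$, where
\[
M_z(w)=\Big(v,\ \big(\Prob_z(\chi=j)\,(x_j-\theta_j)\big)_{j\le q}\Big).
\]
The map $M_z$ is injective on $S_N$, because $x_j=\theta_j$ on null cells.

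The minimum of this cost over $S_N$ is a finite concave function of $\zeta$, and $M_z(w)$ is a supergradient of it for every minimizer $w$. So the minimizer is unique wherever this function is differentiable, hence for almost every $\zeta$. By Fubini's theorem, for almost every $\zeta$ the minimizer $w_N(z)$ is unique for almost every $z$ and all $N_0\le N\le\infty$. Fix such a $\zeta$. Strict convexity of $c^0$ in $u^0$ then determines the optimal static strategy $\gamma_N^0$ almost surely.

\medskip\noindent\emph{Step 2: convergence of the optimal profiles.}
By Hausdorff convergence of $S_N$ and \eqref{eq:cost}, every limit point of $w_N(z)$ minimizes the mean-field cost over $S_\infty$. Hence $w_N(z)\to w_\infty(z)$ for almost every $z$. By Step 5 of Appendix \ref{app:rate}, the minor strategies $\gamma_N$ and the means $m_{\gamma_N}$ converge almost surely.

Given $(y^0,z)$, the leader's conditional costs in the two games differ, uniformly over $u^0\in K^0$, by at most
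\[
C\big(|v_N-v_\infty|+N^{-1/2}+\E_z[\,|m_{\gamma_N}-m_{\gamma_\infty}|\ |\,y^0]\big).
\]
This tends to zero almost surely. The limiting minimizer is unique, so $\gamma^0_N\to\gamma_\infty^0$ almost surely.

\medskip\noindent\emph{Step 3: the gains.}
Let $A_N$ and $B_N$ be the conditional gradients of the unperturbed $c^M$ along these profiles. They are uniformly bounded and do not depend on $\xi$. By bounded convergence, they converge almost surely to $A_\infty$ and $B_\infty$. The perturbation replaces $A_N$ by $A_N+\xi$.

The law of each $A_N(y^M)$ has at most countably many atoms. So, for $\xi$ outside a countable set, $A_N+\xi\ne0$ almost surely for all $N_0\le N\le\infty$. By Lemma \ref{lem:affine}, the gains
\[
Q_N=-\frac{(A_N+\xi)B_N^\top}{|A_N+\xi|^2}
\]
give exact incentive equilibria, and $Q_N\to Q_\infty$ almost surely. This proves (i) and (ii).

If $d_0\ge3$, then $|\xi|^{-2}$ is locally integrable. For every ball $\Xi\subset\R^{d_0}$,
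\[
\int_\Xi\E|Q_\infty|^2\,d\xi\le C\,\E\int_\Xi\frac{d\xi}{|A_\infty+\xi|^2}<\infty .
\]
Hence the energy is finite for almost every $\xi$, which proves (iii). \qed

\end{document}
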